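# A Large Spectral Gap Forces Fast Convergence for Brownian Motion with Divergence Free Drift on the 2- and 3-Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Brownian motion on the flat torus with a smooth, time independent, divergence free drift. In dimensions two and three we prove that, along any sequence of such drifts, the spectral gap tends to infinity if and only if the relaxation time tends to zero. This remains true if a fixed number of eigenvalues is ignored. In dimension two the relaxation time is at most $C/\log(\text{gap})$. For general antisymmetric perturbations of the Laplacian this bound is optimal in dimension two, and the equivalence fails in every higher dimension. For drifts in dimension four and higher the question remains open.

## 1. Introduction

Let $B_t$ be a $d$-dimensional Brownian motion, and let $X$ solve
$$dX_t=b(X_t)\,dt+dB_t \tag{1.1}$$
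on $\mathbf T=\mathbb R^d/\mathbb Z^d$. By a *drift* we mean a smooth, time independent vector field $b$ with
$$\operatorname{div}b=0. \tag{1.2}$$
Lebesgue measure is invariant for every drift. In Markov chain Monte Carlo one uses this freedom to speed up the convergence, and a common criterion for a good drift is a large spectral gap.

Write $L=\frac12\Delta+b\cdot\nabla$ and $T_t=e^{tL}$, and let $p_t(x,y)$ be the transition density. Put $\Pi f=\int f\,dx$ and $L^2_0=\ker\Pi$. We use $\|\cdot\|$ for the norm and the operator norm of the complex space $L^2(\mathbf T)$.

Let $z_1,z_2,\dots$ be the eigenvalues of $-L$ on $L_0^2$, repeated according to algebraic multiplicity and ordered by real part. Define
$$\rho_k(b)=\operatorname{Re}z_k,\qquad \tau(b)=\inf\{t>0:\|T_t-\Pi\|\le 1/e\}.$$
Then $\rho=\rho_1$ is the spectral gap and $\tau$ is the relaxation time. One always has $\rho\ge1/\tau$.

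Sheu (2007) and Franke–Hwang–Pai–Sheu (2010) show that, for a fixed drift,
$$\rho_\infty(b):=\lim_{c\to\infty}\rho(cb)=\inf\Big\{\tfrac12\|\nabla\psi\|^2:\ \psi\in H^1\cap L_0^2,\ \|\psi\|=1,\ b\cdot\nabla\psi=\mathrm i\mu\psi\text{ for some }\mu\in\mathbb R\Big\}. \tag{1.3}$$
Their examples make the gap arbitrarily large by changing both the shape and the amplitude of the drift.

The gap describes only the limit $t\to\infty$. The constant in front of the exponential depends on the drift, and Sheu asks for an estimate of it along the ray $cb$. When the shape also changes, this constant might grow fast enough to cancel the gain. We therefore ask:

*Can drifts have arbitrarily large spectral gaps and still need a time of order one to approach equilibrium?*

Our main result says that they cannot in dimensions two and three.

**Theorem 1.1.** *Let $d\in\{2,3\}$ and $k\ge1$. For any sequence of drifts $b_n$, the following are equivalent.*

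*(a) $\rho_k(b_n)\to\infty$.*

*(b) $\tau(b_n)\to0$.*

*(c) $\sup_{x,y}|p^n_t(x,y)-1|\to0$ for every $t>0$.*

No bound on the drifts or their derivatives is assumed. For $d=2$ and $k=1$ we also obtain a rate.

**Theorem 1.2.** *Let $d=2$. There is an absolute constant $C$ such that, for every drift,*
$$\|T_t-\Pi\|\le e^{\pi/2}\rho^{-t/C}\quad(t\ge0),\qquad\text{and hence}\qquad \tau\le\frac{3C}{\log\rho}.$$
*The same holds for $L=\frac12\Delta+S$, where $S$ is any bounded skew-adjoint operator on $L_0^2$.*

In dimension three, the antisymmetry of $b\cdot\nabla$ is not enough.

**Theorem 1.3.** *Let $d\ge2$. There are real antisymmetric operators $S_n$ of finite rank on $L^2_0$ such that the spectral gap $\rho$ of $\frac12\Delta+S_n$ tends to infinity, while*
$$\tau\ge\frac1{C\log\rho}\quad\text{if }d=2,\qquad\qquad \tau\ge\frac1C\quad\text{if }d\ge3,$$
*with $C$ depending only on $d$.*

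Theorem 1.1 also gives bounds between eigenvalues that do not depend on the drift.

**Corollary 1.4.** *Let $d\in\{2,3\}$. For each $k$ there is a finite nondecreasing function $F_k$ such that every drift satisfies*
$$\rho_k(b)\le F_k(1/\tau(b))\le F_k(\rho_1(b)).$$
*If $\rho_\infty(b)<\infty$, then $\rho_k(cb)\le F_k(2\rho_\infty(b))$ for all real $c$.*

The closest earlier works are the following.

- Sheu, S. J. (2007), On the convergence rates to the equilibrium for the Brownian motion with divergence free drifts, lecture, Fifth Workshop on Markov Processes and Related Topics, Beijing.
- Franke, B., Hwang, C. R., Pai, H. M. and Sheu, S. J. (2010), The behavior of the spectral gap under growing drift, Trans. Amer. Math. Soc. **362**, 1325–1350.
- Constantin, P., Kiselev, A., Ryzhik, L. and Zlatoš, A. (2008), Diffusion and mixing in fluid flow, Ann. of Math. **168**, 643–674.
- Wei, D. (2021), Diffusion and mixing in fluid flow via the resolvent estimate, Sci. China Math. **64**, 507–518.
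- Hwang, C. R., Hwang-Ma, S. Y. and Sheu, S. J. (1993), Accelerating Gaussian diffusions, Ann. Appl. Probab. **3**, 897–913.
- Gallagher, I., Gallay, T. and Nier, F. (2009), Spectral asymptotics for large skew-symmetric perturbations of the harmonic oscillator, arXiv:0809.0574.
- Mehta, J. C. and Schulman, L. J. (2020), Edge expansion and spectral gap of nonnegative matrices, arXiv:1909.12497.
- Eberle, A. and Lörler, F. (2026), Relaxation times of non-reversible Markov processes, arXiv:2607.10801.
- Sznitman, A.-S. and Widmayer, K. (2026), On large drift enhancement for the relaxation time of averages, arXiv:2610.12425.

### Multiples of One Drift

Constantin–Kiselev–Ryzhik–Zlatoš prove that $\tau(cb)\to0$ exactly when $b\cdot\nabla$ has no nonconstant eigenfunction in $H^1$. Together with (1.3), this gives Theorem 1.1 for $k=1$ and $b_n=c_nb$. Sznitman–Widmayer prove an analogue for time averages. These criteria hold for abstract antisymmetric perturbations. Theorem 1.3 shows that the statement for arbitrary sequences does not.

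### Gap and Relaxation Time

Wei and Eberle–Lörler control the relaxation time through singular values. The latter build on work of Chatterjee (Ann. Appl. Probab. **35**, 2025). Eigenvalues can behave quite differently, as the operators of Gallagher–Gallay–Nier and the doubly stochastic matrices of Mehta–Schulman show. We know of no earlier bound for (1.1) that depends only on $\rho$ and forces $\tau\to0$ as $\rho\to\infty$.

### The Approach

In Section 2 we show that a Hilbert–Schmidt norm of the resolvent is almost monotone. This proves Theorem 1.2. The starting point is the classical fact that a quasinilpotent Hilbert–Schmidt operator has real and imaginary parts of equal norm (Gohberg–Krein, *Theory and Applications of Volterra Operators in Hilbert Space*).

Theorem 1.1 needs a probabilistic argument. A large gap bounds a trace, so the process makes few short loops. Two independent paths then visit their common points in nearly the same order. They can therefore be advanced in turn, without looking ahead, so as to reach those points together. This is an optional increasing path in the sense of Walsh (Lecture Notes in Math. **863**, 1981).

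Along such a path, the difference between the two values of a slowly relaxing function is nearly a martingale. This limits the number of intersections (Section 3). In Section 4 we show that for $d\le3$ there are too many intersections for such a function to exist. Passing to a limit of the resolvents is an idea taken from Sheu's lecture.

## 2. Resolvent

Until Section 5, $d\in\{2,3\}$. The constants $C$ may change from line to line. In Sections 2 and 3 they do not depend on the drift.

Let $A=-\frac12\Delta$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$ on $L_0^2$. Thus $\lambda_1=2\pi^2$ and $\lambda_j\asymp j^{2/d}$. By (1.2),
$$\operatorname{Re}\langle -Lf,f\rangle=\langle Af,f\rangle,\qquad \int_0^\infty\|\nabla T_tf\|^2dt\le\|f\|^2. \tag{2.1}$$
Nash's argument, applied to $T_t$ and its adjoint, gives the standard bound
$$p_t(x,y)\le C(1+t^{-d/2}). \tag{2.2}$$

Ky Fan's inequality says that $\sum_{i\le j}\langle Ae_i,e_i\rangle\ge\sum_{i\le j}\lambda_i$ for orthonormal $e_i$. Applied to an invariant subspace with eigenvalues $z_1,\dots,z_j$, it yields
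$$\rho_j\ge(\lambda_1+\dots+\lambda_j)/j\ge j^{2/d}/C. \tag{2.3}$$

Wei's Theorem 1.3 holds for every m-accretive operator. For $-L$ on $L^2_0$ it reads
$$\|T_t-\Pi\|\le e^{\pi/2-t\Psi},\qquad \Psi=\inf\{\|(\mathrm iy-L)f\|:\ y\in\mathbb R,\ f\in H^2\cap L_0^2,\ \|f\|=1\}. \tag{2.4}$$

Let $R(z)=(z-L)^{-1}$ for $s=\operatorname{Re}z>0$, and let $A_s=s+A$. By (2.1), $\|A_s^{1/2}R(z)f\|^2=\operatorname{Re}\langle R(z)f,f\rangle$. Hence
$$R(z)=A_s^{-1/2}UA_s^{-1/2}\quad\text{with }\|U\|\le1. \tag{2.5}$$
Since $d\le3$, the operator $A_s^{-1/2}$ lies in the Schatten class of order 4. So $\|R(z)\|_{HS}^2\le\operatorname{tr}A_s^{-2}$. Approximating $A_s^{-1/2}$ by operators of finite rank shows that, for fixed $s$, the operators of the form (2.5) make up a compact set in the Hilbert–Schmidt norm.

Fix $y\in\mathbb R$. Let $R$ be the restriction of $R(s+\mathrm iy)$ to $L_0^2$, and put
$$V=R^*R,\qquad Y=R^*AR,\qquad h(s)=s\operatorname{tr}V,\qquad \omega=\omega(y)=\sum_j|z_j+\mathrm iy|^{-2}.$$

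**Proposition 2.1.** *For $s>0$,*
$$h'(s)+\omega\ge2s\operatorname{tr}(VY)\ge0, \tag{2.6}$$
$$2h'(s)+\omega\ge\operatorname{tr}V-2s^2\operatorname{tr}V^2. \tag{2.7}$$

**Proof.** By (2.1), $\frac12(R+R^*)=Y+sV$. Since $dR/ds=-R^2$,
$$h'=\operatorname{tr}V-2s\operatorname{tr}(VY)-2s^2\operatorname{tr}V^2.$$
Expanding $(R+R^*)^2$ gives $\operatorname{tr}V=2\operatorname{tr}(Y+sV)^2-\operatorname{Re}\operatorname{tr}R^2$. Therefore also
$$h'=2\operatorname{tr}Y^2+2s\operatorname{tr}(VY)-\operatorname{Re}\operatorname{tr}R^2.$$
By Lidskii's theorem, $\operatorname{tr}R^2=\sum_j(s+\mathrm iy+z_j)^{-2}$, which has modulus at most $\omega$. Since $V,Y\ge0$, the second formula for $h'$ gives (2.6). The sum of the two formulas gives (2.7). ∎

**Proof of Theorem 1.2.** We do not use (2.2), so the argument also covers $\frac12\Delta+S$. For $d=2$, (2.5) and (2.3) give
$$h(s)\le s\sum_j(s+\lambda_j)^{-2}\le C,\qquad \omega\le\sum_j\max(\rho,j/C)^{-2}\le C/\rho.$$

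Let $1\ge x_1\ge x_2\ge\cdots$ be the eigenvalues of $s^2RR^*$, with orthonormal eigenvectors $e_j$. Put $q=s^{-1}\sum x_j^2$. By Ky Fan's inequality and summation by parts,
$$s^4\operatorname{tr}(VY)=\sum_jx_j^2\langle Ae_j,e_j\rangle\ge C^{-1}\sum_jjx_j^2\ge C^{-1}(sq)^2.$$
The last step uses $j\ge\sum_{i\le j}x_i^2$. Thus (2.6) and (2.7) give
$$s(h'+\omega)\ge q^2/C,\qquad 2s(h'+\omega)\ge h-2q.$$
Use the first inequality if $q\ge h/4$ and the second otherwise. Since $h\le C$, in both cases
$$s(h'+\omega)\ge h^2/C. \tag{2.8}$$

Let $\sigma$ be the infimum of $\|(\mathrm iy-L)f\|$ over unit vectors $f\in H^2\cap L^2_0$. Then $\sigma\ge2\pi^2$ and $\|R\|\ge1/(s+\sigma)$, so $h(\sigma)\ge1/(4\sigma)$.

The function $H(s)=h(s)+\omega s$ is nondecreasing. For $\sigma\le s\le s_1:=1/(8\sigma\omega)$ we have $\omega s\le H/2$, and (2.8) gives $sH'\ge H^2/C$. Integrating,
$$\log(s_1/\sigma)\le C/H(\sigma)\le C\sigma.$$
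The bound $\log(s_1/\sigma)\le C\sigma$ is trivially true if $s_1<\sigma$. Hence $\rho\le C/\omega\le C\sigma^2e^{C\sigma}$, and so $\log\rho\le C\sigma$. Since $y$ is arbitrary, $\Psi\ge C^{-1}\log\rho$. Now apply (2.4). ∎

## 3. Intersections

For a nonempty compact set $E\subset\mathbf T$, define
$$g_t(x,y)=\int_0^tp_r(x,y)\,dr,\qquad \kappa_t(y)=\int g_t(y,y')g_t(y',y)\,dy',$$
$$m_E(t)=\sup_{x\in\mathbf T}\int_Eg_t(x,y)^2\,dy.$$
The function $\kappa_t$ measures short loops, and $m_E$ measures intersections inside $E$.

By (2.2), $\|p_r(x,\cdot)\|\le Cr^{-3/4}$ for $r\le1$. Hence
$$m_{\mathbf T}(t)\le Ct^{1/2},\qquad t\le1. \tag{3.1}$$
For $f\ge0$ supported in $E$, apply the strong Markov property to $\mathbb E_x\int_0^tf(X_r)dr$ at the entrance time of $E$. By duality,
$$m_E(t)=\sup_{x\in E}\int_Eg_t(x,y)^2\,dy. \tag{3.2}$$

For a smooth map $u:\mathbf T\to\mathbb R^2$ with Jacobian matrix $Du$, put
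$$Q_t=\int_0^t(Du\,Du^{\top})(X_r)\,dr.$$
Given an integer $K$ and $\eta>0$, call a point $x$ *$\varepsilon$-Brownian for $u$* if
$$\sqrt\varepsilon\,\sup|Lu|\le\eta\quad\text{and}\quad \mathbb P_x\big(|Q_{i\varepsilon}-i\varepsilon I|\le\eta\varepsilon\ \text{ for }1\le i\le K\big)\ge1-\eta. \tag{3.3}$$
Matrices carry the operator norm.

**Proposition 3.1.** *There are absolute constants $K\ge16$ and $\eta\in(0,\frac12)$ such that the following holds for every drift, every nonempty compact $E$, and $t=K\varepsilon\le1$.*

*(i) We have*
$$m_E(t)\le K^{5/4}m_E(\varepsilon)+2K\sup_E\kappa_t.$$

*(ii) If all points of $E$ are $\varepsilon$-Brownian for some $u$, then $K^{5/4}$ can be replaced by $K^{1/4}$.*

**Proof.** Fix $x\in E$. Write $m=m_E(\varepsilon)$ and $\mathcal I=\int_Eg_t(x,y)^2dy$. By (3.2) it suffices to bound $\mathcal I$. We may assume $|E|>0$, so that $m>0$. Let $X,X'$ be independent solutions of (1.1) started at $x$.

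*Step 1: intersection local times.* We use the classical moment construction (see Le Gall, Lecture Notes in Math. **1527**). For $1\le i\le K$, let $\mu_i,\mu_i'$ be the occupation measures of $X,X'$ during $I_i=[(i-1)\varepsilon,i\varepsilon]$.

By the Markov property, $\mathbb E\mu_i^{\otimes p}$ has a density $\Phi_i$ bounded by the sum, over all permutations of the variables, of
$$\mathbb E\,g_\varepsilon(X_{(i-1)\varepsilon},y_1)\ g_\varepsilon(y_1,y_2)\cdots g_\varepsilon(y_{p-1},y_p).$$
Integrating the last variable first, we get $\Phi_i\in L^2(\mathbf T^p)$ and $\|\Phi_i\|_{L^2(E^p)}\le p!\,m^{p/2}$.

Let $\phi_\delta\ge0$ be a mollifier supported in a ball of radius $\delta$, and put
$$\ell^\delta_{ij}=\int_E(\phi_\delta*\mu_i)(\phi_\delta*\mu_j')\,dy.$$
The mixed moment $\mathbb E[\ell_{ij}^{\delta_1}\cdots\ell_{ij}^{\delta_p}]$ is the integral over $E^p$ of a product of mollifications of $\Phi_i$ and $\Phi_j$. It tends to $\int_{E^p}\Phi_i\Phi_j$ as all the radii tend to zero. Hence $\ell^\delta_{ij}$ converges in every $L^p$, $p<\infty$, to some $\ell_{ij}\ge0$, and
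$$\mathbb E\ell_{ij}^p\le(p!)^2m^p,\qquad \mathbb E\sum_{i,j}\ell_{ij}=\mathcal I. \tag{3.4}$$
Moreover $\ell_{ij}=0$ unless the arcs $X(I_i)$ and $X'(I_j)$ meet.

Let $\mathcal F_{ij}$ be generated by $X$ up to time $i\varepsilon$ and $X'$ up to time $j\varepsilon$. Taking conditional expectations before letting $\delta\to0$ gives
$$\alpha_{ij}:=\mathbb E\Big[\sum_{j'>j}\ell_{ij'}\,\Big|\,\mathcal F_{ij}\Big]=\int_{I_i}1_E(X_r)\,g_{t-j\varepsilon}(X'_{j\varepsilon},X_r)\,dr,$$
$$\beta_{ij}:=\mathbb E\Big[\sum_{i'>i}\ell_{i'j}\,\Big|\,\mathcal F_{ij}\Big]=\int_{I_j}1_E(X'_{r'})\,g_{t-i\varepsilon}(X_{i\varepsilon},X'_{r'})\,dr'.$$

Condition on $X_r=y$ and $X'_{r'}=y'$. The two factors $g$ above are then independent, with means at most $g_t(y',y)$ and $g_t(y,y')$. Therefore
$$\mathbb E\sum_{i,j}\alpha_{ij}\beta_{ij}\le\int_E\!\int_Eg_t(x,y)g_t(x,y')\,g_t(y,y')g_t(y',y)\,dy\,dy'\le\mathcal I\,\sup_E\kappa_t. \tag{3.5}$$
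The last step uses $2g_t(x,y)g_t(x,y')\le g_t(x,y)^2+g_t(x,y')^2$.

*Step 2: advancing the two paths.* Define a lattice path $\mathcal P$ from $(1,1)$ to $(K,K)$. From $(i,j)$ it moves to $(i+1,j)$ if $i<K$ and $\alpha_{ij}\le\beta_{ij}$. Otherwise it moves to $(i,j+1)$. Since $\alpha_{iK}=0=\beta_{Kj}$, the path stays in the square. The event that it visits $(i,j)$ and then makes a given move belongs to $\mathcal F_{ij}$.

The first kind of move leaves behind the points $(i,j')$ with $j'>j$. The second leaves behind the points $(i',j)$ with $i'>i$. In both cases the conditional mean of the mass left behind is $\min(\alpha_{ij},\beta_{ij})$. Every point outside $\mathcal P$ is left behind at some move.

The path has fewer than $2K$ points. By the Cauchy–Schwarz inequality and (3.5),
$$\mathcal I\le\mathbb E\sum_{\mathcal P}\ell_{ij}+\mathbb E\sum_{\mathcal P}\sqrt{\alpha_{ij}\beta_{ij}}\le\mathbb E\sum_{\mathcal P}\ell_{ij}+\Big(2K\mathcal I\sup_E\kappa_t\Big)^{1/2}.$$
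The last term is at most $\mathcal I/2+K\sup_E\kappa_t$.

Let $N$ be the number of $(i,j)\in\mathcal P$ whose arcs meet. Use (3.4) and the inequality
$$\ell\le K^{1/8}m\,1_{\{\ell>0\}}+K^{-2}m^{-16}\ell^{17}.$$
We obtain
$$\mathcal I\le2\big(K^{1/8}\,\mathbb EN+(17!)^2\big)m+2K\sup_E\kappa_t. \tag{3.6}$$
Since $N\le2K$, this proves (i) for large $K$.

*Step 3: the Brownian case.* By (3.6), it suffices to show that $\mathbb EN\le C\log^3K$ when $K$ is large and $\eta$ is small in terms of $K$.

For $0\le r\le K$, consider the martingale
$$M_r=\varepsilon^{-1/2}\Big(u(X_{\varepsilon r})-u(x)-\int_0^{\varepsilon r}Lu(X_v)\,dv\Big),$$
stopped when the trace of its bracket $\langle M\rangle_r=Q_{\varepsilon r}/\varepsilon$ reaches $3K$. On the event in (3.3) it is not stopped. Define $M'$ from $X'$ in the same way.

For $2\le l\le2K$, let $(i_l,j_l)$ be the point of $\mathcal P$ with $i_l+j_l=l$, and put $Z_l=M_{i_l}-M'_{j_l}$. For $\xi\in\mathbb R^2$, the variable
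$$\exp\Big(\mathrm i\xi\cdot(M_i-M'_j)+\tfrac12\xi\cdot(\langle M\rangle_i+\langle M'\rangle_j)\xi\Big)$$
is a product of two independent bounded martingales. The moves of $\mathcal P$ are adapted, so its value at $(i_l,j_l)$ has mean one.

With probability at least $1-2\eta$, the sum of the two brackets at $(i_l,j_l)$ is within $2\eta$ of $lI$. Hence
$$\big|\mathbb Ee^{\mathrm i\xi\cdot Z_l}-e^{-l|\xi|^2/2}\big|\le C(K,\xi)\,\eta.$$
By Lévy's continuity theorem, for $\eta$ small in terms of $K$ alone,
$$\mathbb P(|Z_l|\le3\log K)\le\frac{9\log^2K}{2l}+\frac1K. \tag{3.7}$$

On the event in (3.3), the bracket of each coordinate grows by at most $2$ on each interval $[i-1,i]$. By the exponential martingale inequality, all the arcs $M([i-1,i])$ and $M'([j-1,j])$ have diameter at most $\log K$, and no stopping occurs, outside an event of probability at most
$$2\eta+8Ke^{-(\log K)^2/64}\le1/K.$$

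Outside this event, if $X(I_{i_l})$ meets $X'(I_{j_l})$, then $|Z_l|\le2\log K+2K\eta\le3\log K$. Summing (3.7) over $l$ gives $\mathbb EN\le C\log^3K$. ∎

From now on $K$ and $\eta$ are fixed.

## 4. Limit of the Resolvent

An index $n$ refers to the drift $b_n$. Constants may now depend on the sequence, but not on $n$.

**Proposition 4.1.** *Suppose that*
$$\limsup_{n\to\infty}\int\kappa^n_t(y)\,dy\le C_0t^2\qquad\text{for all }0<t\le1. \tag{4.1}$$
*Then $R_n(s)\to\Pi/s$ in the Hilbert–Schmidt norm for every rational $s>0$.*

By compactness, we may assume that $R_n(s)\to G_s$ for every rational $s>0$, and we must identify the limit. The operators $G_s$ have the form (2.5) and satisfy the resolvent identity. Put
$$\mathcal D=\{G_1f:\ f\text{ smooth and real}\}.$$
If $u=G_1f\in\mathcal D$ and $u^n=R_n(1)f$, then $u^n$ is smooth, and
$$u^n\to u\text{ in }L^2\text{ and weakly in }H^1,\qquad \sup|u^n|\le\sup|f|,\qquad \sup|L_nu^n|\le2\sup|f|. \tag{4.2}$$

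By the resolvent identity, the range of $G_s$ lies in the closed span of $\mathcal D$. So does the range of $G_s^*$, because $G_s+G_s^*\ge0$ implies $\ker G_s=\ker G_s^*$.

If $\mathcal D$ contains only constants, then $G_s=\Pi G_s=\Pi/s$, as required. Otherwise one of the following cases occurs, and we shall exclude both.

*Case 1.* Some $u_1\in\mathcal D$ is nonconstant, and the gradients of any two elements of $\mathcal D$ are linearly dependent almost everywhere.

*Case 2.* Two elements of $\mathcal D$ have linearly independent gradients on a set of positive measure.

**Lemma 4.2.** *In Case 1 there is a set $E_0\subset\{\nabla u_1\ne0\}$ of positive measure such that, for rational $t\in(0,1]$,*
$$\limsup_{n\to\infty}\int_{\mathbf T}\int_{E_0}g^n_t(x,y)^2\,dy\,dx\le Ct^{3/2}.$$

**Proof.** Let $\mathcal G$ be the $\sigma$-field generated by an $L^2$-dense sequence $v_1,v_2,\dots$ in $\mathcal D$. Let $\nu_x$ be a regular conditional distribution of Lebesgue measure given $\mathcal G$. For almost every $x$ we have $\nu_{x'}=\nu_x$ for $\nu_x$-almost every $x'$. Fix a Borel version of $\nabla u_1$.

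If $w$ is a smooth function of finitely many $v_i$, then $w\in H^1$ and $\nabla w\wedge\nabla u_1=0$. Integration by parts gives
$$\int w\,(\partial_iu_1\,\partial_j\varphi-\partial_ju_1\,\partial_i\varphi)\,dx=0$$
for all smooth $\varphi$ and all $i,j$. Such $w$ are dense in $L^2(\mathcal G)$. Letting $\varphi$ run through a countable $C^1$-dense set, we see that the finite vector measure $\nabla u_1\,d\nu_x$ is curl free for almost every $x$. It is therefore locally the gradient of a function of bounded variation.

The total variation of such a gradient vanishes on sets of zero $(d-1)$-dimensional Hausdorff measure. The points at which a finite measure has infinite upper $(d-1)$-density form such a set. (See Ambrosio–Fusco–Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Lemma 3.76 and Theorem 2.56.) Consequently
$$\zeta(x):=\sup_{r>0}\ r^{1-d}\int_{B(x,r)}|\nabla u_1|\,d\nu_x<\infty$$
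for almost every $x$ with $\nabla u_1(x)\neq0$.

Choose $\Lambda$ so that $F=\{|\nabla u_1|\ge1/\Lambda,\ \zeta\le\Lambda\}$ has positive measure. For almost every $x$,
$$\nu_x(F\cap B(y,r))\le\Lambda^2(2r)^{d-1}\qquad\text{for all }y,r. \tag{4.3}$$
Indeed, if the left side is positive, the ball contains some $x'\in F$ with $\nu_{x'}=\nu_x$, and it lies in $B(x',2r)$.

Since $\nu_x(F)>0$ for almost every $x\in F$, the set $E_0=\{x\in F:\nu_x(F)\ge a\}$ has positive measure for some $a>0$.

Put $Jf(x)=\int_Ff\,d\nu_x$. For $f\in L^2(\mathcal G)$ we have $Jf(x)=\nu_x(F)f(x)$, so $\|1_{E_0}f\|\le a^{-1}\|Jf\|$. The range of $G_s^*$ lies in $L^2(\mathcal G)$. By (2.5),
$$\|G_s1_{E_0}\|^2_{HS}=\|1_{E_0}G_s^*\|_{HS}^2\le a^{-2}s^{-1}\|JA_s^{-1/2}\|^2_{HS}.$$

Let $p^0_r$ be the transition density with zero drift. By (4.3), $\int_Fp_r^0(y,y')\,\nu_x(dy')\le C(1+r^{-1/2})$. Computing in the Fourier basis, for $s\ge1$,
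$$\|JA_s^{-1/2}\|_{HS}^2=\int_{\mathbf T}\int_0^\infty e^{-sr}\int_F\!\int_Fp^0_r(y,y')\,\nu_x(dy)\,\nu_x(dy')\,dr\,dx\le Cs^{-1/2}.$$
Finally, $g_t^n$ is at most $e$ times the kernel of $R_n(1/t)$. Take $s=1/t$. ∎

**Lemma 4.3.** *In Case 2, after passing to a subsequence, there are $u=(u_1,u_2)\in\mathcal D^2$, a set $E_0\subset\{\nabla u_1\neq0\}$, and $\gamma,t_*\in(0,1]$ with the following property. Let $\mathcal S$ be a nonempty finite set of rationals in $(0,t_*]$. For all large $n$, the points of $E_0$ that are $\varepsilon$-Brownian for $u^n$ for every $\varepsilon\in\mathcal S$ have measure at least $\gamma$.*

**Proof.** Choose $u\in\mathcal D^2$, $a>0$ and a set $E_0$ of positive measure on which $Du$ is bounded and $Du\,Du^\top\ge aI$. Run $X^n$ as a stationary process indexed by $\mathbb R$. Define $Q_t^n$ from $u^n$ for all $t\in\mathbb R$.

By (4.2), $\mathbb E\operatorname{tr}(Q^n_t-Q^n_{t'})\le C(t-t')$ for $t>t'$. Along a subsequence,
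$$\big(1_{E_0}(X_0^n),(Q^n_t)_{t\in\mathbb Q}\big)\to\big(\chi,(Q_t)_{t\in\mathbb Q}\big)\quad\text{in law}.$$
The limit $Q$ is nondecreasing in the matrix order and satisfies the same bound. Its extension to $\mathbb R$ by right limits is stochastically continuous and has stationary increments.

Monotone functions are differentiable almost everywhere. By Fubini's theorem and stationarity, $Q$ almost surely has a two-sided derivative $\Gamma$ at $0$.

*The derivative is nondegenerate with positive probability.* Put $W=1_{E_0}Du$. Then
$$Du^n(Du^n)^\top\ge a1_{E_0}I+N_n,\qquad N_n=(Du^n-W)W^\top+W(Du^n-W)^\top.$$
Each entry $f_n$ of $N_n$ tends to zero weakly in $L^2$, hence strongly in $H^{-1}$. By (2.1),
$$\mathbb E\Big|\int_0^tf_n(X^n_r)\,dr\Big|^2\le2t\,\|f_n\|_{H^{-1}}\int_0^t\|T^n_rf_n\|_{H^1}\,dr\to0. \tag{4.4}$$

For a Borel set $E$, let $O_t=\int_0^t1_E(X^n_r)dr$. Stationarity gives $t^2|E|^2\le\mathbb EO_t^2\le2t\,\mathbb E[1_E(X^n_0)O_t]$. That is,
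$$\int_E\!\int_Eg^n_t\,dx\,dy=\mathbb E[1_E(X_0^n)O_t]\ge\tfrac12t|E|^2. \tag{4.5}$$

Take $E=E_0$ and $q=|E_0|^2/4$. Since $O_t\le t$, we get $\mathbb P(X^n_0\in E_0,\ O_t\ge qt)\ge q$. With (4.4), this gives
$$\mathbb P\big(\chi=1,\ Q_t\ge\tfrac12aqtI\big)\ge q$$
for every rational $t>0$. Letting $t\to0$, we find $\mathbb P(\chi=1,\ \Gamma\ge\frac12aqI)\ge q$.

So the law of $\Gamma$ on $\{\chi=1\}$ has a positive definite matrix $\Gamma_0$ in its support. Replacing $u$ by $\Gamma_0^{-1/2}u$, we may assume $\Gamma_0=I$. We still have $\nabla u_1\ne0$ on $E_0$.

*The starting point nearly determines the derivative.* Choose $\eta'\in(0,\eta)$ that is not an atom of $K|\Gamma-I|$ or of any of the countably many variables $|Q_{i\varepsilon}/\varepsilon-iI|$, where $\varepsilon>0$ is rational and $|i|\le K$. Put
$$\Omega=\{K|\Gamma-I|<\eta'\},\qquad 2\gamma=\mathbb P(\chi=1,\ \Omega)>0,$$
$$\Omega^\pm=\{|Q_{\pm i\varepsilon}\mp i\varepsilon I|\le\eta'\varepsilon\ \text{ for all }1\le i\le K,\ \varepsilon\in\mathcal S\}.$$

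Let $\delta=\gamma\eta/3$. By differentiability at $0$, there is $t_*$ such that $\mathbb P(\Omega^\pm\triangle\Omega)<\delta$ for every $\mathcal S$ as in the statement. For large $n$, the corresponding events for $Q^n$ satisfy
$$\mathbb P(\Omega_n^+\triangle\Omega_n^-)<2\delta,\qquad \mathbb P(X^n_0\in E_0,\ \Omega_n^+)>2\gamma-\delta.$$

Let $\varphi^\pm(x)=\mathbb P(\Omega_n^\pm\mid X^n_0=x)$. The past and the future are independent given $X^n_0$, so
$$\int\varphi^+(1-\varphi^+)\le\int\big[\varphi^-(1-\varphi^+)+\varphi^+(1-\varphi^-)\big]<2\delta.$$
Thus the integral of $\varphi^+$ over $\{\varphi^+<1-\eta\}$ is at most $2\delta/\eta$, and
$$|E_0\cap\{\varphi^+\ge1-\eta\}|\ge2\gamma-\delta-2\delta/\eta\ge\gamma.$$
This gives the second condition in (3.3). The first follows from (4.2) after decreasing $t_*$. ∎

**Proof of Proposition 4.1.** In Case 1 put $\theta=3/2$, $\gamma=|E_0|$ and $t_*=1$. In Case 2 put $\theta=1/2$. Fix a rational $t\in(0,t_*]$ and an integer $p\ge1$, and let $t_j=tK^{-j}$.

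For all large $n$ there is a compact set $E\subset E_0$ with $|E|\ge\gamma/2$ such that every $x\in E$ satisfies
$$\kappa^n_{t_j}(x)\le C_12^jt_j^2\quad(0\le j<p),\qquad \int_{E_0}g^n_{t_p}(x,y)^2dy\le C_1t_p^{\theta}.$$
In Case 2 we also require $x$ to be $t_j$-Brownian for $u^n$ for $1\le j\le p$.

Such a set exists by Markov's inequality and inner regularity. We use (4.1) for the first bound. For the other requirements we use Lemma 4.2 in Case 1, and (3.1) and Lemma 4.3 in Case 2. The constant $C_1$ does not depend on $t$, $p$ or $n$.

By (3.2), $m_E(t_p)\le C_1t_p^\theta$. Proposition 3.1, part (i) in Case 1 and part (ii) in Case 2, gives
$$m_E(t_j)\le K^{\theta-1/4}m_E(t_{j+1})+2KC_12^jt_j^2.$$
Iterating,
$$m_E(t)\le C_1K^{-p/4}t^\theta+2KC_1t^2\sum_{j\ge0}\big(2K^{\theta-9/4}\big)^j.$$
The series converges because $K\ge16$. Choosing $p$ large in terms of $t$, we obtain
$$m_E(t)\le C_2t^2, \tag{4.6}$$
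with $C_2$ independent of $t$.

We now show that (4.6) is impossible for small $t$. For the stationary process, (4.2) gives
$$\mathbb E|u_1^n(X^n_r)-u_1^n(X^n_0)|^2=2\langle u^n_1,u^n_1-T^n_ru_1^n\rangle\le Cr.$$
For large $n$, therefore, $\mathbb E|u_1(X^n_r)-u_1(X^n_0)|^2\le Ct$ for all $r\le t$.

Let
$$\mathcal U_t=\{(x,y)\in E_0^2:|u_1(x)-u_1(y)|\le t^{1/4}\}.$$
Split the integral in (4.5) into its parts inside and outside $\mathcal U_t$. Apply the Cauchy–Schwarz inequality and (4.6) to the first part, and Chebyshev's inequality to the second. After division by $t$,
$$\gamma^2/8\le(C_2|\mathcal U_t|)^{1/2}+Ct^{1/2}.$$

The gradient of an $H^1$ function vanishes almost everywhere on each of its level sets. So every level set of $u_1$ meets $E_0$ in a null set, and $|\mathcal U_t|\to0$ as $t\to0$. This is a contradiction. ∎

**Proof of Theorem 1.1.** We have (b)⇒(a) because $\rho_k\ge1/\tau$, and (c)⇒(b) is clear. By (2.2) and the semigroup property, $|p_{3t}(x,y)-1|\le C(1+t^{-d/2})\|T_t-\Pi\|$. This gives (b)⇒(c).

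Assume (a). By (2.3) and dominated convergence, $\delta_n:=\sum_{j\ge k}\rho_j(b_n)^{-2}\to0$. Since $g^n_t$ is at most $e$ times the kernel of $R_n(1/t)$, Lidskii's theorem gives
$$\int\kappa_t^n\,dy\le e^2\operatorname{tr}R_n(1/t)^2\le e^2(kt^2+\delta_n).$$
So Proposition 4.1 applies.

Suppose (b) fails. By (2.4), along a subsequence there are $y_n\in\mathbb R$, unit vectors $\psi_n\in H^2\cap L_0^2$ and a constant $\sigma>0$ with
$$\|(\mathrm iy_n-L_n)\psi_n\|\le\sigma.$$
We have $\psi_n=R_n(1)(1-L_n)\psi_n$, and $R_n(1)\to0$ in norm on $L_0^2$. Hence $|y_n|\to\infty$.

The $k$ points $-\mathrm ily_n$, $1\le l\le k$, are at least $|y_n|$ apart. One of them is therefore at distance at least $|y_n|/2$ from all of $z_1,\dots,z_{k-1}$. Passing to a subsequence, we may take the same $l$ for all $n$. Then
$$\omega_n:=\omega(ly_n)\le4k/y_n^2+\delta_n\to0.$$

Let $h_n$ be the function of Proposition 2.1 for $y=ly_n$. The kernel of $R_n(s+\mathrm iy)$ is bounded in modulus by the kernel of $R_n(s)$. For rational $s>s_0>0$, (2.6) gives
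$$h_n(s_0)\le h_n(s)+s\omega_n\le s\|R_n(s)\|_{HS}^2+s\omega_n\to1/s.$$
Since $s$ is arbitrary, $h_n(s_0)\to0$. On constants the resolvent is $(s_0+\mathrm ily_n)^{-1}$, which also tends to zero. Thus, on all of $L^2$,
$$\|R_n(s_0+\mathrm ily_n)\|\to0\qquad\text{for every }s_0>0. \tag{4.7}$$

On the other hand, $\|e^{-\mathrm iy_nt}T^n_t\psi_n-\psi_n\|\le\sigma t$. For the stationary process this implies
$$\mathbb E|\psi_n(X^n_t)-e^{\mathrm iy_nt}\psi_n(X^n_0)|^2\le2\sigma t.$$
The map $\Theta(re^{\mathrm i\alpha})=re^{\mathrm il\alpha}$ is $l$-Lipschitz on $\mathbb C$ and preserves the modulus. So $\varphi_n=\Theta\circ\psi_n$ is a unit vector with
$$\operatorname{Re}\big(e^{-\mathrm ily_nt}\langle T^n_t\varphi_n,\varphi_n\rangle\big)\ge1-l^2\sigma t.$$
Multiply by $e^{-s_0t}$ with $s_0=2l^2\sigma$, and integrate over $t>0$. We get $\|R_n(s_0+\mathrm ily_n)\|\ge1/(2s_0)$, which contradicts (4.7). ∎

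**Proof of Corollary 1.4.** Put $F_k(r)=\sup\{\rho_k(b):\tau(b)\ge1/r\}$, with $\sup\emptyset=0$. This is finite by Theorem 1.1, and the first assertion follows from $1/\tau\le\rho_1$.

For the second we use an argument of Constantin–Kiselev–Ryzhik–Zlatoš. Let $\psi$ be admissible in (1.3), and let $T_t$ belong to the drift $cb$. The derivative of $e^{-\mathrm ic\mu t}\langle T_t\psi,\psi\rangle$ has modulus at most $\frac12\|\nabla T_t\psi\|\,\|\nabla\psi\|$. By (2.1),
$$\|T_t\psi\|\ge1-\tfrac12\sqrt t\,\|\nabla\psi\|.$$
Hence $1/\tau(cb)\le\|\nabla\psi\|^2$. Taking the infimum over $\psi$ gives $1/\tau(cb)\le2\rho_\infty(b)$. ∎

## 5. Examples

### Example 1 (Proof of Theorem 1.3)

Hwang–Hwang-Ma–Sheu show that an antisymmetric perturbation can raise the spectral gap of a positive matrix to its mean eigenvalue. We carry this out in a basis in which one vector still decays slowly.

Let $d\ge2$. The eigenvalues of $A$ on $L_0^2$ come in pairs, $\lambda_{2q-1}=\lambda_{2q}$. Let $N=2n$ and $\theta_q=\pi(2q-1)/N$ for $1\le q\le n$. The vectors
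$$n^{-1/2}(\cos j\theta_q)_{0\le j<N},\qquad n^{-1/2}(\sin j\theta_q)_{0\le j<N}$$
form an orthonormal basis of $\mathbb R^N$. Identify them with the first $N$ real eigenfunctions of $A$. On their span, $A$ has the matrix
$$A_{jl}=a(j-l),\qquad a(m)=\frac1n\sum_{q=1}^n\lambda_{2q}\cos m\theta_q.$$

Define $(S_n)_{jl}=-\operatorname{sgn}(j-l)\,a(j-l)$ on this span, and $S_n=0$ on its orthogonal complement. The matrix of $A-S_n$ on the span is triangular, with all diagonal entries equal to $a(0)\le\lambda_{N+1}$. So $L=\frac12\Delta+S_n$ has spectral gap
$$\rho=a(0)\asymp n^{2/d}.$$

Take the vector $f_j=j$. By Fejér's formula,
$$(-Lf)_j=\sum_{|m|\le j}(j-|m|)\,a(m)=\frac1n\sum_{q=1}^n\lambda_{2q}\frac{\sin^2(j\theta_q/2)}{\sin^2(\theta_q/2)}.$$
Since $\sin(\theta_q/2)\ge(2q-1)/N$,
$$|(Lf)_j|\le2N\Sigma_n,\qquad \Sigma_n=\sum_{q=1}^n\frac{\lambda_{2q}}{(2q-1)^2}.$$

Also $\|f\|\ge N^{3/2}/C$. As $e^{tL}$ is a contraction,
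$$\|e^{tL}f\|\ge\|f\|-t\|Lf\|\ge(1-C\Sigma_nt)\|f\|.$$
Hence $\tau\ge1/(C\Sigma_n)$. For $d=2$ we have $\Sigma_n\le C\log\rho$. For $d\ge3$ the sums $\Sigma_n$ are bounded. ∎

### Example 2

Apply the same construction to the eigenfunctions numbered $3,\dots,N+2$, and leave the first two untouched. Then $\rho_1=\rho_2=2\pi^2$, while $\rho_3\to\infty$. So even for $d=2$, Corollary 1.4 fails for general antisymmetric perturbations.

## 6. Concluding Remark

The following questions are not settled here.

- Does Theorem 1.1 hold for drifts when $d\ge4$? Our proof needs a square integrable Green function, and the operators in Theorem 1.3 are not drifts.
- What is the rate for $d=3$? The proof uses compactness and gives none.
- Is the order $1/\log\rho$ attained by drifts when $d=2$? We have proved its optimality only among general antisymmetric perturbations.
- How fast do the functions $F_k$ grow?
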